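# A Short Regret Proof for Online Task Scheduling with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online task scheduling, a controller maximizes a reward-to-cost ratio without knowing the rewards, the costs or the task arrival distribution. Xu, Wang, Guo, Liu and Shao proposed the DOL-RM algorithm for this problem, and their main theorem bounds its regret by $O(T^{3/4})$. Their proof follows the estimation errors through a Lyapunov drift analysis to show that the algorithm's ratio estimate approaches the optimal ratio. We give a shorter proof for the same algorithm and parameters. A telescoping sum shows that only a lower bound on the ratio estimate is needed. Optimism supplies that bound through a linear recursion in which no estimate of a reward or cost appears. The resulting regret bound has explicit constants and no logarithmic factor in its leading term.

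## 1 Introduction

Cloud servers and crowdsourcing platforms handle streams of tasks, each of which can be processed in several ways. Their efficiency is measured by total reward divided by total cost. The best decision for one type of task depends on how often the other types arrive, so a scheduler must learn about both its decisions and the arrivals.

The double-optimistic learning based Robbins-Monro algorithm (DOL-RM) of Xu et al. [1] does both. It keeps optimistic estimates of rewards and costs, together with an estimate $\theta_t$ of the optimal ratio $\theta^*$. The difficulty in analyzing it is that these estimates are coupled. The reward and cost estimates drive $\theta_t$, and $\theta_t$ determines which of them are refined. The proof in [1] handles this coupling by bounding $\sum_t\mathbb E[(\theta_t-\theta^*)^2]$. It uses five lemmas, including a gap bound and a drift bound that each split into two cases.

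We avoid the coupling through two observations. First, the regret can be bounded without controlling how far $\theta_t$ rises above $\theta^*$. Second, optimistic errors can only push $\theta_t$ upward, so a lower bound on $\theta_t$ may ignore them. Our contributions are as follows.

**• A Simpler Proof.** We prove the main theorem of [1] from two short lemmas (Theorem 1). One is the usual confidence-bound calculation. The other treats the Robbins-Monro iteration with a telescoping sum and one variance computation. It needs no Lyapunov function, no case split on the sign of $\theta_t-\theta^*$, and no bound on the size of the estimation errors.

**• An Explicit Bound.** The constant $C_2$ in [1, Appendix D] contains $\sqrt{\log T}$, so that calculation gives $T^{3/4}(\log T)^{1/4}$. We obtain $T^{3/4}$ itself. We also bound the probability that optimism fails, which [1] does not quantify.

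### 1.1 Related Work

**Online Task Scheduling.** The closest works are [1] and Neely [2]. Neely analyzed the same iteration with known rewards and costs and obtained a gap of $O(T^{-1/2})$. The drift analysis in [1] builds on his. Like both papers, we compare the greedy decision with an optimal one [2, Lemma 3]. Xu et al. [3] later obtained the exponent $3/4$ for multi-stage tasks. György et al. [4] and Boursier et al. [5] studied other algorithms for reward per unit time under bandit feedback.

**Proof Techniques.** The characterization of $\theta^*$ as a root is due to Dinkelbach [6]. Summing an update to control a time average is familiar from virtual queues [7]. Bounding a greedy iteration from below by the linear iteration of an optimal policy is the "lower comparison system" used for Q-learning by Lee, Hu and He [8]. The peeling argument and the sum of confidence radii are standard [9]. Our contribution is to show that, for DOL-RM, telescoping makes the lower comparison sufficient by itself.

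## 2 System Model

We use the model of [1]. The task types $S_1,\dots,S_T$ are i.i.d. on a finite set $\mathcal S$. After seeing $S_t$, the controller selects $a_t$ from a finite set $\mathcal A(S_t)$. It then observes a reward $R_{S_t,a_t}$ and a cost $C_{S_t,a_t}$. Let $M\triangleq\sum_s|\mathcal A(s)|$ be the number of type-decision pairs.

Each pair $(s,a)$ has a sequence of independent reward-cost samples with mean $(r_{s,a},c_{s,a})$, and its $n$th selection reveals the $n$th sample. These sequences are independent of one another and of the arrivals. The reward and cost within one sample may be dependent. The means lie in a known box
$$
\mathcal K\triangleq[r_{\min},r_{\max}]\times[c_{\min},c_{\max}],\qquad r_{\min}\ge0,\quad c_{\min}>0.
$$
Put $\theta_{\min}\triangleq r_{\min}/c_{\max}$, $\theta_{\max}\triangleq r_{\max}/c_{\min}$ and $B\triangleq\theta_{\max}c_{\max}$. For all $(r,c)\in\mathcal K$ and $\theta\in[\theta_{\min},\theta_{\max}]$,
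$$
r/c\in[\theta_{\min},\theta_{\max}],\qquad |\theta c-r|\le B. \tag{1}
$$
The condition $r_{\min}\ge0$ is implicit in [1], whose choice of $\theta_{\min}$ relies on it. We abbreviate $r_t\triangleq r_{S_t,a_t}$ and $c_t\triangleq c_{S_t,a_t}$.

**Reward-to-Cost Ratio Maximization.** The benchmark $\theta^*$ is the maximum over policies of
$$
\frac{\sum_{t=1}^T\mathbb E[R_{S_t,a_t}]}{\sum_{t=1}^T\mathbb E[C_{S_t,a_t}]}=\frac{\sum_{t=1}^T\mathbb E[r_t]}{\sum_{t=1}^T\mathbb E[c_t]}.
$$
A fixed rule $s\mapsto\pi(s)$ attains it. Indeed, the continuous function $\theta\mapsto\mathbb E[\max_a(r_{S_1,a}-\theta c_{S_1,a})]$ has a zero $\theta_0\in[\theta_{\min},\theta_{\max}]$ by (1). Every policy therefore satisfies $\mathbb E[r_t-\theta_0c_t]\le0$. Equality holds for the rule $\pi(s)\in\arg\max_a(r_{s,a}-\theta_0c_{s,a})$, so $\theta^*=\theta_0$.

Define
$$
r_t^*\triangleq r_{S_t,\pi(S_t)},\qquad c_t^*\triangleq c_{S_t,\pi(S_t)},\qquad \xi_t\triangleq\theta^*c_t^*-r_t^*.
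$$
These are functions of $S_t$ alone, with $\mathbb E[\xi_t]=0$ and $|\xi_t|\le B$.

## 3 Algorithm Design

We recall the two modules of DOL-RM from [1]. Throughout, $L\triangleq\log T$.

**Double-Optimistic Learning.** Suppose that pair $(s,a)$ has been sampled $n$ times, with empirical means $\bar R_{s,a}$ and $\bar C_{s,a}$. Its current estimates are
$$
\hat r_{s,a}\triangleq\min\{r_{\max},\ \bar R_{s,a}+\sqrt{L/n}\},\qquad
\check c_{s,a}\triangleq\max\{c_{\min},\ \bar C_{s,a}-\sqrt{L/n}\}.
$$
For $n=0$ they are $r_{\max}$ and $c_{\min}$. Our proof also applies if every pair is sampled once in advance, as in [1, Appendix D].

**Robbins-Monro Based Decision.** Start with $\theta_1=\theta_{\min}$ and $\eta=1/(c_{\min}\sqrt T)$. For task $t$, select
$$
a_t\in\arg\max_{a\in\mathcal A(S_t)}\ \hat r_{S_t,a}-\theta_t\check c_{S_t,a}. \tag{2}
$$
Let $\hat r_t$ and $\check c_t$ be the estimates used in (2) for the selected decision. Then set
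$$
\theta_{t+1}=\big[\theta_t+\eta(\hat r_t-\theta_t\check c_t)\big]_{\theta_{\min}}^{\theta_{\max}}, \tag{3}
$$
where the brackets denote projection onto $[\theta_{\min},\theta_{\max}]$.

## 4 Theoretical Results

A random variable $Y$ is $\sigma$-sub-Gaussian if $\mathbb E[e^{\lambda(Y-\mathbb EY)}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Assumption 1.** Every reward sample is $\sigma$-sub-Gaussian, with mean in $[r_{\min},r_{\max}]$.

**Assumption 2.** Every cost sample is $\sigma$-sub-Gaussian, with mean in $[c_{\min},c_{\max}]$.

The assumptions in [1] do not name $\sigma$, but the tail bound in its Appendix C is the one for $\sigma=1$. Some such normalization is necessary, because the $O(T^{3/4})$ bound can fail when $\sigma^2>2$ (see our Appendix A).

**Regret & Convergence Gap.** As in [1], let
$$
Gap(T)\triangleq\left|\theta^*-\frac{\sum_{t=1}^T\mathbb E[R_{S_t,a_t}]}{\sum_{t=1}^T\mathbb E[C_{S_t,a_t}]}\right|,\qquad \mathcal R(T)\triangleq T\cdot Gap(T).
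$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $T\ge2$. Put $\kappa\triangleq c_{\max}/c_{\min}$ and $\delta\triangleq4M(1+L)^2(e/T)^{1/(2\sigma^2)}$. Then DOL-RM satisfies*
$$
\mathcal R(T)\le\frac{2\kappa B\,T^{3/4}+4(1+\theta_{\max})\sqrt{MTL}+MB+BT\delta}{c_{\min}}.
$$
*In particular, $\mathcal R(T)=O(T^{3/4})$ for $\sigma=1$, and more generally whenever $\sigma^2<2$.*

The bound is uniform over arrival distributions and over means in $\mathcal K$. For $\sigma=1$, all terms after the first are $O(M\sqrt T\log^2T)$.

### 4.1 Proof of Theorem 1

No policy has a ratio above $\theta^*$, and $\sum_t\mathbb E[c_t]\ge Tc_{\min}$. Hence
$$
c_{\min}\mathcal R(T)\le\mathbb E\Big[\sum_{t=1}^T(\theta^*c_t-r_t)\Big]. \tag{4}
$$
By (1), the sum is at most $BT$. This proves the theorem when $T<\kappa^2$, so assume $T\ge\kappa^2$. Split the sum as
$$
\sum_{t=1}^T(\theta^*c_t-r_t)=\underbrace{\sum_{t=1}^T\big[(\hat r_t-r_t)+\theta^*(c_t-\check c_t)\big]}_{\text{learning error }E_{\rm DOL}}+\underbrace{\sum_{t=1}^T(\theta^*\check c_t-\hat r_t)}_{\text{iteration error }E_{\rm RM}}.
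$$
Let $G$ be the event that, for every pair and every $1\le n\le T$, the averages of its first $n$ rewards and of its first $n$ costs are within $\sqrt{L/n}$ of their means. On $G$, all estimates used during the run are optimistic:
$$
r_{s,a}\le\hat r_{s,a}\le r_{\max},\qquad c_{\min}\le\check c_{s,a}\le c_{s,a}. \tag{5}
$$

**Lemma 1.** *We have $\mathbb P(G^c)\le\delta$. On $G$, $E_{\rm DOL}\le MB+4(1+\theta_{\max})\sqrt{MTL}$.*

**Lemma 2.** *If $T\ge\kappa^2$, then $\mathbb E[\mathbf 1_GE_{\rm RM}]\le2\kappa B\,T^{3/4}$.*

The two lemmas bound the contribution of $G$ to (4), and $G^c$ contributes at most $BT\delta$. Adding these bounds proves Theorem 1. ∎

### 4.2 Double-Optimistic Learning Analysis

We use one external result, the sub-Gaussian maximal inequality [9, Theorem 9.2], applied to both signs. If $Z_n$ are the partial sums of independent, centered, $\sigma$-sub-Gaussian variables, then
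$$
\mathbb P\Big(\max_{n\le m}|Z_n|\ge u\Big)\le2e^{-u^2/(2m\sigma^2)}\qquad(u>0). \tag{6}
$$

**Proving Lemma 1.** Let $Z_n$ be the centered partial sums of one of the $2M$ reward or cost sequences, and put $q=1+1/L$. Since $\log q\ge1/(1+L)$, at most $(1+L)^2$ intervals $[q^k,q^{k+1})$ cover $\{1,\dots,T\}$. Apply (6) with $m=\lfloor q^{k+1}\rfloor$ and $u=\sqrt{q^kL}$. The probability that $|Z_n|>\sqrt{nL}$ somewhere in the $k$th interval is at most
$$
2e^{-L/(2q\sigma^2)}\le2(e/T)^{1/(2\sigma^2)},
$$
because $L/q\ge L-1$. A union bound gives $\mathbb P(G^c)\le\delta$.

Now work on $G$. Selecting a pair with no earlier samples adds at most $r_{\max}+\theta_{\max}(c_{\max}-c_{\min})=B$ to $E_{\rm DOL}$. Selecting a pair with $n\ge1$ earlier samples adds at most $2(1+\theta_{\max})\sqrt{L/n}$. Let $N_{s,a}$ be the total number of selections of $(s,a)$, so that $\sum_{s,a}N_{s,a}=T$. Using $\sum_{n=1}^Nn^{-1/2}\le2\sqrt N$ and then Cauchy-Schwarz,
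$$
E_{\rm DOL}\le MB+4(1+\theta_{\max})\sqrt L\sum_{s,a}\sqrt{N_{s,a}}\le MB+4(1+\theta_{\max})\sqrt{MTL}.\qquad∎
$$

### 4.3 Robbins-Monro Iteration Analysis

**Proving Lemma 2.** Let $x_t\triangleq\theta^*-\theta_t$, and note that $T\ge\kappa^2$ means $\eta c_{\max}\le1$. The first two steps hold on every sample path in $G$.

*Step 1: Telescoping.* By (5), $(\hat r_t,\check c_t)\in\mathcal K$. The quantity being projected in (3) equals
$$
(1-\eta\check c_t)\,\theta_t+\eta\check c_t\cdot(\hat r_t/\check c_t),
$$
which by (1) is a convex combination of two points of $[\theta_{\min},\theta_{\max}]$. The projection therefore has no effect, and (3) rearranges to
$$
\theta^*\check c_t-\hat r_t=\check c_tx_t-\frac{\theta_{t+1}-\theta_t}{\eta}. \tag{7}
$$
Summing over $t$ and using $\theta_{T+1}\ge\theta_{\min}=\theta_1$ gives
$$
E_{\rm RM}\le\sum_{t=1}^T\check c_tx_t. \tag{8}
$$
Since $0<\check c_t\le c_{\max}$, it remains only to bound $x_t$ from above.

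*Step 2: Comparison with the optimal rule.* The greedy choice (2), optimism (5) and $\theta_t\ge0$ give
$$
\hat r_t-\theta_t\check c_t\ \ge\ \hat r_{S_t,\pi(S_t)}-\theta_t\check c_{S_t,\pi(S_t)}\ \ge\ r_t^*-\theta_tc_t^*\ =\ c_t^*x_t-\xi_t.
$$
Substituting into the update, we obtain
$$
x_{t+1}\le(1-\eta c_t^*)\,x_t+\eta\,\xi_t. \tag{9}
$$
The factors $1-\eta c_t^*$ lie in $[0,\rho]$, where $\rho\triangleq1-T^{-1/2}$. Iterating (9) from $x_1\le\theta_{\max}$ yields
$$
x_t\le X_t\triangleq\theta_{\max}\rho^{t-1}+\eta|W_t|,\qquad W_t\triangleq\sum_{i=1}^{t-1}\xi_i\prod_{j=i+1}^{t-1}(1-\eta c_j^*). \tag{10}
$$

*Step 3: The variance of $W_t$.* The variable $W_t$ depends only on the arrivals, and we compute its moments without restricting to $G$. For $i<k$, the product of its $i$th and $k$th terms is $\xi_i$ times a function of $S_{i+1},\dots,S_{t-1}$. This product has mean zero by independence. Therefore
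$$
\mathbb E[W_t^2]\le B^2\sum_{k\ge0}\rho^{2k}\le\frac{B^2}{1-\rho}=B^2\sqrt T,
$$
and so $\mathbb E|W_t|\le BT^{1/4}$. As $X_t\ge0$, (8) and (10) now give
$$
\mathbb E[\mathbf 1_GE_{\rm RM}]\le c_{\max}\sum_{t=1}^T\mathbb E[X_t]\le c_{\max}\big(\theta_{\max}\sqrt T+\eta BT^{5/4}\big)=B\sqrt T+\kappa BT^{3/4}\le2\kappa BT^{3/4}.\qquad∎
$$

## 5 Conclusion

We proved the $O(T^{3/4})$ regret bound for DOL-RM without showing that its ratio estimate converges. Inequality (8) reduces the iteration error to the shortfall of that estimate, and inequality (9) bounds the shortfall in terms of the arrivals alone. The estimation errors are then counted once, by the ordinary confidence-bound argument. The two appendices are complements and are not used in the proof.

## Appendix A: The Noise Scale Must Be Restricted

Take one task type and two decisions, with every cost equal to $c_{\min}=c_{\max}=1$ and with $[r_{\min},r_{\max}]=[1,2]$. The first decision has $\mathcal N(2,\sigma^2)$ rewards, and the second has constant reward $1$. The regret is then the expected number of selections of the second decision.

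Suppose the first sample of the first decision is below $-\sqrt L$. Its reward estimate becomes negative, while that of the second decision is always at least $1$. The first decision is never selected again, so
$$
\mathcal R(T)\ge(T-1)\,\mathbb P\big(\mathcal N(2,\sigma^2)<-\sqrt L\big)=T^{1-1/(2\sigma^2)-o(1)}.
$$
This is not $O(T^{3/4})$ when $\sigma^2>2$. It also shows that the exponent of $T$ in the term $BT\delta$ of Theorem 1 cannot be lowered in that range. At the boundary $\sigma^2=2$, Theorem 1 gives $O(T^{3/4}\log^2T)$.

## Appendix B: The Decreasing Learning Rate

The experiments in [1] use $\eta_t=1/(c_{\min}(t+1))$, which the analysis there does not cover. Our argument gives a better rate for this choice.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $\sigma=1$. With $\eta_t$ in place of $\eta$, DOL-RM satisfies $\mathcal R(T)=O(\sqrt T\log^2T)$.*

*Proof.* Lemma 1 does not involve the learning rate, so it suffices to show that $\mathbb E[\mathbf 1_GE_{\rm RM}]\le O(\sqrt T)$. Let $m=\lceil\kappa\rceil$ and $T\ge m$. On $G$, the tasks before $m$ contribute at most $mB$, and (7) and (9) hold with $\eta_t$ for all $t\ge m$.

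Iterate (9) from time $m$, using $0\le1-\eta_jc_j^*\le j/(j+1)$. In the resulting bound on $x_t$, the coefficient of $x_m$ is at most $m/t$, and that of each $\xi_i$ is at most $1/(c_{\min}t)$. Step 3 then gives variables $X_t\ge0$ such that $x_t\le X_t$ on $G$ and
$$
\mathbb E[X_t]\le\frac{m\theta_{\max}}{t}+\frac{B}{c_{\min}\sqrt t}\qquad(m\le t\le T+1).
$$
Identity (7) becomes
$$
\theta^*\check c_t-\hat r_t=(\check c_t-c_{\min})\,x_t+c_{\min}\big[(t+1)x_{t+1}-tx_t\big].
$$
On $G$, its sum over $m\le t\le T$ is at most
$$
c_{\max}\sum_{t=m}^TX_t+c_{\min}\big[(T+1)X_{T+1}+m\theta_{\max}\big],
$$
which is nonnegative and has expectation $O(\sqrt T)$. ∎
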